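# What Stein optimal transport measures when the kernel is narrow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein distance is the kernel analogue of the Wasserstein distance that underlies Stein variational gradient descent and Stein transport. We determine it, up to constant factors, for Matérn kernels of small bandwidth $\sigma$ on the $d$-dimensional torus. After normalisation, the squared distance between smooth positive densities $\mu$ and $\nu$ is comparable to $W_1(\mu,\nu)$ if $d=1$. In higher dimensions it is comparable to $\int\Phi_d(|\mu-\nu|)$, where $\Phi_d(\theta)$ equals $\theta^{1/2}$, $\theta^{4/5}$, $\theta\log(e+1/\theta)$ and $\theta$ for $d=2$, $d=3$, $d=4$ and $d\ge5$, respectively. From dimension two onwards, the distance therefore forgets how far mass has to travel, and from dimension five onwards its square behaves like total variation. For $d\ge3$ we also find the range of time steps over which Stein transport is optimal up to a constant. Finally, we show that Stein optimal transport maps can fail to be unique, and can fail to have any limit as $\sigma\to0$.

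**Keywords:** Stein geometry · Optimal transport · Branched transport

## 1 Introduction

Several methods for Bayesian inference move particles along vector fields taken from a reproducing kernel Hilbert space (RKHS). Measuring those fields in the RKHS norm defines a geodesic distance between probability measures, the *Stein distance* (Liu, 2017; Duncan et al., 2023; Nüsken and Renger, 2023). Stein variational gradient descent (SVGD; Liu and Wang, 2016) is a gradient flow for this distance.

Nüsken (2024) uses the same distance for a different purpose. He defines *Stein optimal transport maps* as the flow maps of minimising geodesics. He then shows that his sampler, *Stein transport*, follows such maps over infinitesimal pieces of the tempering curve from prior to posterior. This raises the question of what lies beyond the infinitesimal regime. Which feature of two distributions does Stein optimal transport charge for, and how short must a step of Stein transport be for it to be nearly optimal?

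We answer these questions for kernels that are narrow compared with the distributions. The analogy with the Wasserstein distance suggests a cost that grows with the distance travelled. We find that this is so only in dimension one. In all other dimensions, the squared Stein distance is comparable to the integral of a function of $|\mu-\nu|$. That function changes with the dimension up to $d=5$, with the exponent $4/5$ in dimension three and a logarithmic correction in dimension four (Theorem 1).

The mechanism is that the RKHS norm does not depend on how much mass a vector field carries. It pays to compress the surplus of $\mu$ over $\nu$ into small heavy lumps and to carry these along a branching network. We construct such flows and prove that no flow does better, up to a constant.

For the tempering curve in dimension $d\ge3$, our estimates are uniform in both the bandwidth $\sigma$ and the time step $\tau$ (Theorem 2). A step of Stein transport is optimal up to a constant precisely when $\tau\lesssim\sigma^{5/3}$ for $d=3$, $\tau\lesssim\sigma^2\log(1/\sigma)$ for $d=4$, and $\tau\lesssim\sigma^2$ for $d\ge5$. For a small fixed step and $\sigma\to0$, optimal maps leave most points almost at rest and can break the symmetries of the problem (Theorem 3).

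**Outline.** Section 2 states the main theorem and explains its exponents. Section 3 draws the consequences for Stein transport and for optimal maps. Section 4 reduces the estimates to two propositions about cubes. Related work is discussed in Section 5 and limitations in Section 6. All proofs are in the appendices.

## 2 The Stein distance for narrow kernels

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where any two smooth positive densities are at finite Stein distance for the kernels below.

**Assumption 1 (Matérn-type kernels).** For $\sigma\in(0,1/2]$,
$$k_\sigma(x,y)=\sigma^d\sum_{\xi\in\mathbb Z^d}\hat\kappa(\sigma\xi)\,e^{2\pi i\xi\cdot(x-y)},$$
where $\hat\kappa$ is even and lies between two positive multiples of $(1+|\xi|^2)^{-q}$, for some $q>d/2+1$.

The standard example is the periodisation of $\kappa((x-y)/\sigma)$ for a Matérn function $\kappa$ of smoothness greater than one. The RKHS norm of a vector field is
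$$\|v\|_\sigma^2=\sigma^{-d}\sum_\xi\frac{|\hat v(\xi)|^2}{\hat\kappa(\sigma\xi)},$$
and the Stein distance is given by
$$d_\sigma^2(\mu,\nu)=\inf\Big\{\int_0^1\|v_t\|_\sigma^2\,\mathrm dt:\ \partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\ \rho_0=\mu,\ \rho_1=\nu\Big\}.\tag{1}$$
The RKHS embeds into $C^1$, so the constraint says that the time-one flow map of $v$ pushes $\mu$ to $\nu$.

Set $\mathcal E_1(\mu,\nu)=W_1(\mu,\nu)$ and
$$\mathcal E_d(\mu,\nu)=\int_{\mathbb T^d}\Phi_d(|\mu-\nu|)\,\mathrm dx,\qquad d\ge2.$$
The functions $\Phi_d$, with $\Phi_d(0)=0$, and the normalisations $\gamma_d$ are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| $\Phi_d(\theta)$ | – | $\theta^{1/2}$ | $\theta^{4/5}$ | $\theta\log(e+1/\theta)$ | $\theta$ |
| $\gamma_d(\sigma)$ | $1$ | $\log^2(1/\sigma)$ | $\sigma^{-1}$ | $\sigma^{-2}$ | $\sigma^{2-d}$ |

**Theorem 1 (Narrow-kernel limit).** *Let Assumption 1 hold and let $\Lambda\ge1$. There is a constant $C=C(d,\kappa,\Lambda)$ such that all smooth probability densities $\mu,\nu$ with values in $[\Lambda^{-1},\Lambda]$ satisfy*
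$$C^{-1}\mathcal E_d(\mu,\nu)\le\liminf_{\sigma\to0}\frac{d_\sigma^2(\mu,\nu)}{\gamma_d(\sigma)}\le\limsup_{\sigma\to0}\frac{d_\sigma^2(\mu,\nu)}{\gamma_d(\sigma)}\le C\,\mathcal E_d(\mu,\nu).$$

*Proof.* See Appendix C. ∎

**Remark 1 (Loss of the ground metric).** The constant does not depend on the derivatives of $\mu$ and $\nu$. For $d\ge2$, the functional $\mathcal E_d$ is invariant under rearrangements of $\mu-\nu$. A surplus that sits next to a deficit therefore costs as much as one on the far side of the torus, up to this constant.

**Informal derivation of the exponents.** This paragraph is heuristic and ignores logarithms. Measure lengths in units of $\sigma$, and suppose that a surplus $\theta$ per unit volume has to be removed. A block of side $s$ holds the mass $M=\theta s^d$. Three costs enter the action in (1).

- A diffuse flow that carries $M$ across the block costs $M^2s^{2-d}$.
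- Packing the mass $M$ into a lump of unit size costs at least $M$.
- Carrying a lump across the block costs $s^2$, whatever its mass. Splitting the journey among $n$ simultaneous carriers, each of which packs its own lump from the background, costs $n(M+s^2/n^2)$. The best $n$ gives $s\sqrt M$.

The diffuse flow is cheaper at small scales and the relay at large scales. The two costs agree when $s=\theta^{-3/(d+2)}$, where they equal $\theta^{2(d-1)/(d+2)}$ per unit volume. This gives the exponents $1/2$, $4/5$ and $1$ for $d=2,3,4$. For $d\ge5$ the packing cost $\theta$ dominates.

## 3 Consequences for Stein transport

Fix a smooth positive prior $\pi_0$ and a smooth, nonconstant negative log-likelihood $h$. The tempering curve is $\pi_t\propto e^{-th}\pi_0$, $t\in[0,1]$. In this section, constants may depend on $d$, $\kappa$, $\pi_0$ and $h$.

### 3.1 The range of infinitesimal optimality

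With infinitely many particles and vanishing regularisation, Stein transport uses the field $v_t$ of least norm that solves $\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0$ (Nüsken, 2024, Sections 4 and 5). A step from $t$ to $t+\tau$ has length
$$\mathrm{Len}_\sigma(t,\tau)=\int_t^{t+\tau}\|v_{t'}\|_\sigma\,\mathrm dt'\ \ge\ d_\sigma(\pi_t,\pi_{t+\tau}).$$

**Theorem 2 (Length and distance).** *Let Assumption 1 hold and let $d\ge3$. There is $\sigma_0>0$ such that, uniformly in $\sigma\le\sigma_0$ and $0\le t<t+\tau\le1$,*
$$\mathrm{Len}_\sigma^2(t,\tau)\asymp\sigma^{-d}\tau^2,\qquad d_\sigma^2(\pi_t,\pi_{t+\tau})\asymp\sigma^{-d}\min\{\tau^2,\ \sigma^2\Phi_d(\tau)\}.$$

*Proof.* See Appendix C. ∎

Comparing the two terms in the minimum gives the thresholds stated in the introduction. Taking $\tau=1$ shows that the whole tempering curve is longer than a minimising geodesic by a factor of order $1/\sigma$.

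### 3.2 Stein optimal transport maps

By a Stein optimal transport map we mean the time-one flow map of a minimiser in (1). Nüsken (2024, Definition 1) also requires regularity in time. Apart from the existence claim, the next theorem and its proof apply to that definition as well.

**Theorem 3 (Optimal maps).** *Let Assumption 1 hold and let $d\ge2$. Stein optimal transport maps from $\pi_0$ to $\pi_t$ exist for all $t$ and $\sigma$. There are $t_0,C>0$ such that the following hold for every $t\in(0,t_0]$ and every choice $F_\sigma$ of such maps.*

1. *Most points barely move:*
$$\limsup_{\sigma\to0}\big|\{x:\operatorname{dist}(x,F_\sigma(x))\ge\sqrt\sigma\}\big|\le C\Phi_d(t).$$
2. *No sequence $F_{\sigma_n}$ with $\sigma_n\to0$ converges in measure.*
3. *If $\pi_0$ and $h$ depend only on $x_1$, then there are infinitely many optimal maps for every sufficiently small $\sigma$.*

*Proof.* See Appendix C. ∎

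**Remark 2 (Uniqueness).** Proposition 6 of Nüsken (2024) assumes that optimal maps from $\pi_0$ to $\pi_t$ are unique for small $t$, with the kernel fixed. Theorem 3 does not contradict that proposition. It shows that the interval of uniqueness can shrink to a point as $\sigma\to0$, even for smooth positive densities.

## 4 Reduction to estimates on cubes

From now on, $\lesssim$ hides constants that depend only on $d$, $\kappa$ and $\Lambda$. Let $L$ be the power of two in $[1/\sigma,2/\sigma)$, and let $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$. We regard $\mu$, $\nu$ and $f=\mu-\nu$ as functions on $\mathbb T_L$ through $x\mapsto x/L$, without renormalising. A field $v$ becomes $u=Lv(\cdot/L)$. With $m=\lceil q\rceil$, Assumption 1 gives
$$\|u\|^2_{H^q(\mathbb T_L)}\lesssim L^2\|v\|_\sigma^2\lesssim\|u\|^2_{H^m(\mathbb T_L)}.\tag{2}$$

Dyadic cubes $Q$ have sides $\ell(Q)\in\{1,2,4,\dots,L\}$, and sums over $r$ run through these values. Dyadic cubes of side one are called *cells* and denoted by $c$. We write $N_r(S)$ for the number of dyadic cubes of side $r$ that meet a set $S$.

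### 4.1 The cost that every flow pays

Suppose that $u$ transports $\mu$ to $\nu$, and put $u_c(t)=\sup_c|u_t|$. Applying the Sobolev embedding on each cell and summing, we obtain from (2)
$$\mathcal A:=\int_0^1\sum_cu_c^2\,\mathrm dt\lesssim L^2\int_0^1\|v_t\|_\sigma^2\,\mathrm dt.\tag{3}$$

**Proposition 1 (Lower bound).** *Let $Q_j$ be distinct dyadic cubes of side $R=\delta L\ge8$, with $f\ge\theta_j>0$ on $Q_j$. If $d\ge3$, then*
$$\mathcal A\gtrsim R^d\sum_j\min\{\Phi_d(\theta_j),\ \theta_j^2R^2\}.$$
*If $d=2$ and $L$ is large in terms of $\delta$ and the $\theta_j$, then $\mathcal A\gtrsim R^2\log^2L\,\sum_j\theta_j^{1/2}$.*

*Proof.* See Appendix A. ∎

### 4.2 Flows that attain this cost

For a union of cells $U$, let $\mathsf d_U(\rho,\rho')$ be the infimum of $(\int_0^1\|u_t\|_{H^m}^2\,\mathrm dt)^{1/2}$ over fields that vanish outside $U$ and transport $\rho$ to $\rho'$. We call this the *cost*, and omit $U$ if $U=\mathbb T_L$. The cost is symmetric and satisfies the triangle inequality. Moves in disjoint regions can be run simultaneously, and their squared costs then add.

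A smooth function $\rho$ is *regular* if $\rho\gtrsim1$ and $\|\rho\|_{C^m}\lesssim1$. Fix a regular background $b\ge\Lambda^{-1}$. Fix also a smooth radial function $\eta$, nondecreasing in $|x|$, that equals $0$ for $|x|\le1/8$ and $1$ for $|x|\ge1/4$. Let $\beta$ be the multiple of $1-\eta$ with unit integral, and let $\beta_c$ be its translate to the centre of $c$.

An array $a=(a_c)$ of real numbers encodes the density
$$\rho_a=b+\varepsilon\sum_ca_c\beta_c .$$
We write $a(S)=\sum_{c\subset S}a_c$ and $\mathsf d_U(a,a')=\mathsf d_U(\rho_a,\rho_{a'})$. All arrays in our proofs are constructed without reference to $\varepsilon$, and are bounded by a constant $B=B(d,\Lambda)$. We fix $\varepsilon>0$ so that $\Lambda/\varepsilon$ is an integer and $\rho_a\ge1/(2\Lambda)$ whenever $\|a\|_\infty\le B$. All these densities are then regular.

A *depot* is a cube made of cells. To *store* an amount in a depot is to spread it evenly over those cells.

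**Proposition 2 (Upper bound).** *Let $Q$ be a dyadic cube of side $R$, let $\theta\in(0,1]$, and let $\|a\|_\infty\le1$ with $|a|\le\theta$ on $Q$. If $d\ge3$, assume that $\Phi_d(\theta)\le\theta^2R^2$. If $d=2$, assume that $R$ is large in terms of $\theta$. Let $a'$ agree with $a$ outside $Q$, and inside $Q$ let it consist of $a(Q)$ stored in a suitable depot of volume $\asymp\theta R^d$. Then*
$$\mathsf d_Q^2(a,a')\lesssim\begin{cases}\Phi_d(\theta)R^d,&d\ge3,\\ \theta^{1/2}R^2\log^2R,&d=2.\end{cases}$$

*Proof.* See Appendix B. ∎

## 5 Other perspectives and related work

### 5.1 The Stein geometry

Duncan et al. (2023) show that the Stein distance of a bounded kernel dominates a multiple of $W_2$, and derive its geodesic equations. We are not aware of earlier two-sided estimates between general densities.

Carrillo et al. (2026) prove that SVGD with concentrating kernels converges to a local equation, formally a gradient flow with quadratic mobility. In our notation, concentration corresponds to the kernel $\sigma^{-d}k_\sigma$, whose distance is $\sigma^{d/2}d_\sigma$. Theorem 1 shows that this distance tends to zero, and describes what remains after rescaling.

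### 5.2 Diffeomorphism groups and branched transport

The distance (1) is induced by a right-invariant metric of the kind used in shape analysis (Younes, 2019). It is well known there that nearby landmarks travel together cheaply (Micheli et al., 2012). Michor and Mumford (2005) and Bauer et al. (2013) use compression waves to show that weak right-invariant metrics have vanishing geodesic distance. Jerrard and Maor (2019) locate the threshold for vanishing by squeezing, transporting and expanding. Our lumps build on these ideas. The problem here is different in that the metric is nondegenerate, and we seek its dependence on the endpoints.

Dyadic collection trees come from branched transport (Xia, 2003). The quantity $\sum_cu_c\sqrt{w_c}$ in Appendix A is a discrete form of the branched action of Brasco et al. (2011) with exponent $1/2$. Competition between branching and a diffuse field also produces fractional exponents in type-I superconductors (Choksi et al., 2008). We further use the interpolation of Moser (1965), and Lemma 5 rests on the dyadic energy estimate of Hedberg and Wolff (1983).

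## 6 Conclusion, limitations and outlook

For narrow Matérn kernels and $d\ge2$, the Stein distance is governed by the distribution of the values of $|\mu-\nu|$, and four is its critical dimension. For $d\ge3$, the optimal transport interpretation of Stein transport holds up to a constant only for steps below an explicit threshold that vanishes with the bandwidth. These are statements about the mean-field geometry, and they do not bound the sampling error of the algorithm.

We have not shown that $d_\sigma^2/\gamma_d$ converges, and the uniform estimate in Theorem 2 is proved only for $d\ge3$. Our lower bounds use only (3), so they also hold for the Gaussian kernel. The upper bounds use compactly supported fields, which the Gaussian RKHS does not contain.

## References

M. Bauer, M. Bruveris, P. Harms and P. W. Michor. Geodesic distance for right invariant Sobolev metrics of fractional order on the diffeomorphism group. *Ann. Global Anal. Geom.* 44, 2013.

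L. Brasco, G. Buttazzo and F. Santambrogio. A Benamou–Brenier approach to branched transport. *SIAM J. Math. Anal.* 43, 2011.

J. A. Carrillo, J. Skrzeczkowski and J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627, 2026.

R. Choksi, S. Conti, R. V. Kohn and F. Otto. Ground state energy scaling laws during the onset and destruction of the intermediate state in a type I superconductor. *Comm. Pure Appl. Math.* 61, 2008.

A. Duncan, N. Nüsken and L. Szpruch. On the geometry of Stein variational gradient descent. *J. Mach. Learn. Res.* 24, 2023.

L. I. Hedberg and T. H. Wolff. Thin sets in nonlinear potential theory. *Ann. Inst. Fourier* 33, 1983.

R. L. Jerrard and C. Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. *Ann. Global Anal. Geom.* 55, 2019.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

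Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

M. Micheli, P. W. Michor and D. Mumford. Sectional curvature in terms of the cometric, with applications to the Riemannian manifolds of landmarks. *SIAM J. Imaging Sci.* 5, 2012.

P. W. Michor and D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Doc. Math.* 10, 2005.

J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

N. Nüsken. Stein transport for Bayesian inference. arXiv:2409.01464, 2024.

N. Nüsken and D. R. M. Renger. Stein variational gradient descent: many-particle and long-time asymptotics. *Found. Data Sci.* 5, 2023.

Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.* 5, 2003.

L. Younes. *Shapes and Diffeomorphisms*, 2nd edition. Springer, 2019.

## A Proof of Proposition 1

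Let $\varphi_t$ be the flow of $u$. Put
$$D_t(x)=\operatorname{dist}(x,\varphi_t(x)),\qquad D=D_1,\qquad E_r=\{D\ge r\}.$$
Note that $|\partial_tD_t(x)|\le|u_t(\varphi_t(x))|$.

**Lemma 1 (Few points move far).** *We have*
$$\text{(a)}\ \int(D\wedge1)^2\,\mathrm dx\lesssim\mathcal A,\qquad\qquad\text{(b)}\ \sum_rr^2N_r(E_r)\lesssim\mathcal A.$$
*If $d=2$, then also* (c) *$|E_r|\log^2(1+r)\lesssim\mathcal A$ for every real $r>0$.*

*Proof.* (a) By Cauchy–Schwarz,
$$(D(x)\wedge1)^2\le\int_0^1|u_t(\varphi_t(x))|^2\mathbf 1_{\{D_t(x)\le1\}}\,\mathrm dt\le\int_0^1\sum_{c:\operatorname{dist}(x,c)\le1}u_c^2\,\mathrm dt.$$
Integrate over $x$.

(b) In each dyadic cube $Q$ of side $r$ that meets $E_r$, choose a point of $E_r$. Its trajectory has length at least $r$ within distance $r$ of $Q$. Times at which its speed is below $r/2$ contribute at most $r/2$ to this length. Hence
$$r^2\le2r\int_0^1\sum_{c:\operatorname{dist}(c,Q)\le r}u_c\mathbf 1_{\{r\le2u_c\}}\,\mathrm dt.$$
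For each $r$, a cell occurs for boundedly many $Q$. Sum over $Q$ and $r$, using $\sum_{r\le2u_c}r\le4u_c$.

(c) Let $g_t=|u_t\circ\varphi_t|/(1+D_t)$. If $g_t(x)>y$ and $\varphi_t(x)\in c$, then $1+\operatorname{dist}(x,c)<u_c/y$. Thus $|\{g_t>y\}|\lesssim y^{-2}\sum_cu_c^2$, and the layer-cake formula gives
$$\int_{E_r}g_t\,\mathrm dx\lesssim|E_r|^{1/2}\Big(\sum_cu_c^2\Big)^{1/2}.$$
On $E_r$ we have $\int_0^1g_t\,\mathrm dt\ge\log(1+r)$. Integrating in time proves the claim. ∎

For a threshold $r_0\ge1$, let $w_c(t)=|E_{r_0}\cap\varphi_t^{-1}(c)|$. Then $\sum_cw_c(t)=|E_{r_0}|$ for every $t$.

**Lemma 2 (Flux through spheres).** *Let $P$ be a dyadic cube of side $s\ge8$ on which $f\ge\theta>0$, and let $M=\theta s^d$. Then*
$$sM\lesssim\int_P(D\wedge r_0)\,\mathrm dx+\int_0^1\sum_{c\subset P}u_c\,(w_c\wedge M)\,\mathrm dt.$$

*Proof.* Let $\varrho$ be the distance to the centre of $P$. For $z\in[s/8,s/4]$, put
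$$G_z=\{x:\varrho(x)<z\le\varrho(\varphi_1(x))\},\qquad G'_z=\{x\in G_z\cap E_{r_0}:\varrho(\varphi_1(x))\ge z+1\}.$$
Since $\varphi_1$ pushes $\mu$ to $\nu$, we have $M\lesssim\int_{\{\varrho<z\}}f\le\Lambda|G_z|$. Consequently,
$$M\lesssim|G_z\setminus G'_z|+|G'_z|\wedge M.\tag{4}$$
For fixed $x$, the set of $z$ with $x\in G_z\setminus G_z'$ has length at most $D(x)$, and at most $1$ if $x\in E_{r_0}$. The first term of (4) therefore integrates over $z$ to at most $\int_P(D\wedge r_0)$.

Next choose a subset of $G_z'$ of measure $|G'_z|\wedge M$. Each of its trajectories has length at least one inside the shell $\Sigma_z=\{z\le\varrho\le z+1\}\subset P$. At any time, the part of this subset that has been carried into $c$ has measure at most $w_c\wedge M$. Hence
$$|G'_z|\wedge M\le\int_0^1\sum_{c\cap\Sigma_z\neq\emptyset}u_c\,(w_c\wedge M)\,\mathrm dt.$$
A cell meets $\Sigma_z$ only for $z$ in an interval of bounded length. Integrating (4) over $z$ completes the proof. ∎

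*Proof of Proposition 1.* **Dimension two.** Take $r_0=L^{1/4}$ and a dyadic $s\in[L^{1/2},R]$. Sum Lemma 2 over the squares of side $s$ in $Q_j$. The left-hand side becomes $\theta_jsR^2$. The first term on the right is at most $r_0R^2$, and can be absorbed for large $L$. Dividing by $\theta_j^{1/2}s$ gives
$$\theta_j^{1/2}R^2\lesssim\int_0^1\sum_{c\subset Q_j}u_c\min\Big\{\frac{w_c}{\theta_j^{1/2}s},\ \theta_j^{1/2}s\Big\}\,\mathrm dt.$$
There are $\gtrsim\log L$ values of $s$, and the minima sum over $s$ to at most $4\sqrt{w_c}$. Summing over $s$ and $j$, and using Lemma 1(c), we obtain
$$R^2\log L\sum_j\theta_j^{1/2}\lesssim\int_0^1\sum_cu_c\sqrt{w_c}\,\mathrm dt\le\sqrt{\mathcal A\,|E_{r_0}|}\lesssim\frac{\mathcal A}{\log L}.$$

**Localisation for $d\ge3$.** Take $r_0=1$, and for a dyadic cube $Q$ define
$$\mathcal A(Q)=\int_Q(D\wedge1)^2\,\mathrm dx+\sum_{r\le\ell(Q)}r^2N_r(E_r\cap Q)+\int_0^1\sum_{c\subset Q}(u_c^2+w_c)\,\mathrm dt.$$
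This quantity is superadditive, and $\mathcal A(\mathbb T_L)\lesssim\mathcal A$ by Lemma 1. It therefore suffices to prove that
$$\mathcal A(Q)\gtrsim R^d\min\{\Phi_d(\theta),\theta^2R^2\}\tag{5}$$
whenever $\ell(Q)=R$ and $f\ge\theta>0$ on $Q$. Note that $\theta\le\Lambda$.

**Dimension three.** Choose a dyadic $s\in[8,R]$ with $s\asymp\min\{R,\theta^{-3/5}\}$. Let $P\subset Q$ have side $s$, and put $M=\theta s^3$. Since $u_c(w_c\wedge M)\le\sqrt M(u_c^2+w_c)$, Lemma 2 gives
$$sM\lesssim s^{3/2}\mathcal A(P)^{1/2}+\sqrt M\,\mathcal A(P).$$
Hence
$$\mathcal A(P)\gtrsim s^3\min\{\theta^2s^2,(\theta/s)^{1/2}\}\asymp s^3\min\{\theta^2R^2,\theta^{4/5}\}.$$
Summing over $P$ proves (5).

**Dimension at least four.** Let $\zeta$ take values in $[0,1]$, vanish outside $Q$, equal one on the concentric cube of side $R/2$, and have Lipschitz constant $\lesssim1/R$. For $r\le R$, put
$$\psi_r=\zeta\cdot\min\{1,\operatorname{dist}(\cdot,E_r\cap Q)/r\},\qquad V_r=\{\operatorname{dist}(\cdot,E_r\cap Q)<2r\}.$$
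Then $|V_r|\lesssim r^dN_r(E_r\cap Q)$.

Consider the identity $\int\psi_rf=\int(\psi_r-\psi_r\circ\varphi_1)\mu$. Outside $Q\setminus E_r$ the integrand on the right is nonpositive, because $\psi_r$ vanishes there. On $Q\setminus E_r$ it is $\lesssim D\,(R^{-1}+r^{-1}\mathbf 1_{V_r})$. Since $f\ge\theta$ on $Q$, we get
$$\theta R^d\lesssim\theta|V_r|+\int_{Q\setminus E_r}D\,(R^{-1}+r^{-1}\mathbf 1_{V_r})\,\mathrm dx.\tag{6}$$
For $r=1$ this yields $\theta R^d\lesssim\mathcal A(Q)+R^{d/2-1}\mathcal A(Q)^{1/2}$, that is,
$$\mathcal A(Q)\gtrsim R^d\min\{\theta,\theta^2R^2\}.$$
This proves (5) for $d\ge5$, and for $d=4$ unless $R^{-2}<\theta<1$.

In the remaining case, sum (6) over the $n\asymp\log(e+1/\theta)$ dyadic values $r\le\theta^{-1/2}$. The terms on the right are bounded as follows.

- We have $\theta\sum_r|V_r|\le\sum_rr^{-2}|V_r|\lesssim\mathcal A(Q)$.
- On $\{D\ge1\}$, the summed integrand is at most $\sum_{r>D}2D/r\le4$. This set contributes at most $4|E_1\cap Q|\le4\mathcal A(Q)$.
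- On $\{D<1\}$, use Cauchy–Schwarz and $(\sum_rr^{-1}\mathbf 1_{V_r})^2\le4\sum_rr^{-2}\mathbf 1_{V_r}$. This set contributes $\lesssim nR\,\mathcal A(Q)^{1/2}+\mathcal A(Q)$.

Thus $n\theta R^4\lesssim\mathcal A(Q)+nR\,\mathcal A(Q)^{1/2}$, which implies (5). ∎

## B Proof of Proposition 2

### B.1 Elementary moves

If $\rho-\rho'=\nabla\cdot J$, then the field $J/((1-t)\rho+t\rho')$ transports $\rho$ to $\rho'$ (Moser, 1965). For regular $\rho,\rho'$ and $J$ supported in $U$, this gives
$$\mathsf d_U(\rho,\rho')\lesssim\|J\|_{H^m}.\tag{7}$$
We also use the following standard fact, obtained by integrating one coordinate at a time.

**(F)** A smooth function $g$ of integral zero, compactly supported in an open cube of bounded side, equals $\nabla\cdot J$ for a smooth field $J$ compactly supported in that cube, with $\|J\|_{C^m}\lesssim\|g\|_{C^m}$.

Let $p=md$. A *lump* is a translate of
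$$A_\alpha=\frac{\alpha(1-\eta^p)}{1+\alpha\eta^p},\qquad\alpha\ge0.$$
This profile is radially nonincreasing, constant for $|x|\le1/8$, and zero for $|x|\ge1/4$. Its mass is continuous and increasing in $\alpha$, and is comparable to $\alpha$. Moreover, $A_\alpha\le A_{y\alpha}\le yA_\alpha$ for $y\ge1$.

**Lemma 3 (Lumps).** *On any regular background $b'$, the following moves are possible within the cells involved.*

1. *A lump of any mass can be moved along a row of cells over a distance $r$, at cost $\lesssim r$.*
2. *Lumps of total mass $M$, centred in adjacent cells, can be merged into one lump in either cell, at cost $\lesssim(1+M)^{1/d}$.*
3. *A surplus $M\beta_c$ with $0\le M\lesssim1$ can be turned into a lump at cost $\lesssim1$.*

*Proof.* (1) For a unit vector $e$, the density $b'+A_\alpha(\cdot-te)$ is carried by the field
$$\frac{e\,A_\alpha(\cdot-te)}{b'+A_\alpha(\cdot-te)}=\frac{e\,\chi}{\chi+b'(1-\chi)},\qquad\chi=\frac{\alpha}{1+\alpha}\big(1-\eta^p(\cdot-te)\big).$$
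The denominator is at least $\min\{1,b'\}$, and $\chi$ is bounded in $C^m$ uniformly in $\alpha$. So the field is bounded in $H^m$, and running it for time $r$ costs $\lesssim r$.

(2) Let $\lambda=(1+M)^{1/p}$. For $\alpha\lesssim M$ and $1\le j\le m$,
$$|\nabla^j(1+\alpha\eta^p)|\lesssim\alpha\eta^{p-j}=\alpha^{j/p}(\alpha\eta^p)^{1-j/p}\lesssim\lambda^j(1+\alpha\eta^p).$$
Since $1+A_\alpha=(1+\alpha)/(1+\alpha\eta^p)$, the quotient rule gives $|\nabla^jA_\alpha|\lesssim\lambda^j(1+A_\alpha)$. The same rule shows that
$$|\nabla^j\rho|+|\nabla^jJ|\lesssim\lambda^j\rho\quad(0\le j\le m)\qquad\Longrightarrow\qquad\|J/\rho\|_{C^m}\lesssim\lambda^m=(1+M)^{1/d}.\tag{8}$$

First slide one lump onto the other. The density is $b'+A_\alpha(\cdot-te)+A_{\alpha'}$ and the flux is $eA_\alpha(\cdot-te)$, so (8) applies.

Next interpolate linearly from $Y_0=A_\alpha+A_{\alpha'}$ to the lump $Y_1=A_{\alpha''}$ of the same mass. Since $\alpha''\asymp\max\{\alpha,\alpha'\}$, we have $1+Y_0\asymp1+Y_1$. The flux
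$$J(x)=-\frac{x}{|x|^d}\int_{|x|}^\infty(Y_0-Y_1)(z)\,z^{d-1}\,\mathrm dz$$
satisfies $\nabla\cdot J=Y_0-Y_1$. For $|x|\le1/8$ it equals $(Y_0-Y_1)(0)\,x/d$, because the masses agree. For $|x|\ge1/8$, monotonicity of the profiles bounds the integral by a multiple of $(Y_0+Y_1)(x)$. Hence $|\nabla^jJ|\lesssim\lambda^j(1+Y_0+Y_1)$, and (8) applies again.

(3) Use the same interpolation with $Y_0=M\beta$. ∎

Let $U$ be a box of cells, numbered by $z\in\mathbb N_0^d$ from its lowest corner. The *route* from $z$ to that corner proceeds in rounds $r=1,2,4,\dots$. In round $r$, for $j=1,\dots,d$ in turn, it walks from $z$ to $z-re_j$ if $z_j$ is an odd multiple of $r$.

**Lemma 4 (Gathering).** *Let $U$ be a box with sides at most $R$. Suppose that $a-a'$ has sum zero and is supported in $S\subset U$. Then*
$$\mathsf d_U(a,a')\lesssim\sum_{r\le R}r\sqrt{N_r(S)},$$
*and the flow uses only the cells on routes that start in $S$.*

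*Proof.* Take $b'=\rho_{a\wedge a'}$ as the background. The surpluses of $\rho_a$ and $\rho_{a'}$ over $b'$ have the same mass. By symmetry of the cost, it suffices to gather each of them into a single lump at the corner of $U$.

Turn the surplus in every cell into a lump, at total cost $\lesssim\sqrt{N_1(S)}$. Then send the lumps along their routes, merging them when they meet. During round $r$ there are $\lesssim N_r(S)$ lumps, each of mass $\lesssim r^d$. Between walks, they sit in cells whose coordinates are multiples of $r$. For fixed $r$ and $j$, the walks occupy disjoint sets of cells, and a walking lump can meet another only in its final cell. By Lemma 3, each walk with its merger costs $\lesssim r$. Running the walks simultaneously, the round costs $\lesssim r\sqrt{N_r(S)}$. ∎

In particular, let $d\ge3$ and let $S$ consist of boundedly many depots of volume $\lesssim M$. Then $N_r(S)\lesssim Mr^{-d}+1$, so
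$$\mathsf d_U^2(a,a')\lesssim M+R^2.\tag{9}$$

**Lemma 5 (Diffuse flow).** *Suppose that $g=a-a'$ has sum zero and is supported in a dyadic cube $P$. Put $\omega=|g|$. Then*
$$\mathsf d_P^2(a,a')\lesssim\sum_{T\subset P\text{ dyadic}}\omega(T)^2\,\ell(T)^{2-d}.$$

*Proof.* Let $\beta_T$ be $\beta$ rescaled to $T$, with unit integral. If $T'$ is a child of $T$, then (F) and scaling give $\beta_{T'}-\beta_T=\nabla\cdot J_{T'}$, with $J_{T'}$ supported in $T$ and $\|J_{T'}\|_{C^m}\lesssim\ell(T)^{1-d}$. By telescoping, $J=\sum_{T'\subsetneq P}g(T')J_{T'}$ has divergence $\sum_cg_c\beta_c$. Moreover,
$$\|J\|_{H^m}^2\lesssim\int\Big(\sum_T\omega(T)\ell(T)^{1-d}\mathbf 1_T\Big)^2\mathrm dx\le2\sum_T\omega(T)\ell(T)^{1-d}\sum_{T'\subset T}\omega(T')\ell(T').$$
The inner sum is at most $2\omega(T)\ell(T)$. Now apply (7). ∎

### B.2 Dimension at least three

Let $n=\min\{d,5\}$. We choose a dyadic scale $s$ and a depth $j_*\ge0$ as follows.

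- If $d=3$, let $s$ be the largest power of two not exceeding $\theta^{-3/5}$, and let $j_*=\lfloor\log_3s^{4/3}\rfloor$.
- If $d\ge4$, let $j_*$ be maximal with $(2^d/n)^{j_*}\le1/\theta$, and let $s=2^{j_*}$. Then $s\le\theta^{-1/2}$.

In both cases, the hypothesis $\Phi_d(\theta)\le\theta^2R^2$ and these choices give
$$2^{j_*}\le s\le R,\qquad M:=n^{j_*}\asymp\theta s^d.$$

In each dyadic cube $P\subset Q$ of side $s$ we build a tree. Its root is $P$, in generation $0$. Up to generation $j_*$, each selected cube has $n$ of its children selected. If $d=4$, we select the four children that are lowest in both $x_3$ and $x_4$. Finally, we mark one cell in each selected cube of generation $j_*$. A selected cube of generation $j$ then has side $s2^{-j}$ and contains $n^{j_*-j}$ marked cells.

*Step 1: diffuse flow to the marked cells.* In each $P$, replace $a$ by the array $\tilde a$ that spreads $a(P)$ evenly over the $M$ marked cells. Then $|\tilde a|\lesssim1$. In Lemma 5 we have $\omega\lesssim\theta+\mathbf 1_{\mathrm{marked}}$, so the squared cost in $P$ is at most a multiple of
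$$\theta^2s^{d+2}+M^2s^{2-d}\sum_{j=0}^{j_*}\Big(\frac{2^{d-2}}n\Big)^j+M.$$
The three terms come from the constant $\theta$, from the selected cubes, and from cubes below generation $j_*$. Their sum is of order $M^2/s\asymp s^{5/3}$ for $d=3$, of order $(j_*+1)M$ for $d=4$, and of order $M$ for $d\ge5$. In every case it is $\lesssim\Phi_d(\theta)s^d$. Treating all $P$ simultaneously gives squared cost $\lesssim\Phi_d(\theta)R^d$.

*Step 2 for $d\ge5$.* Let $S$ consist of all marked cells and a depot of volume $\asymp\theta R^d$. Then
$$N_r(S)\lesssim\theta R^dr^{-\log_25}+1.$$
Since $\log_25>2$, Lemma 4 stores $a(Q)$ in the depot at squared cost $\lesssim\theta R^d+R^2\lesssim\theta R^d$. This finishes the case $d\ge5$.

*Step 2 for $d=4$.* Here all generations have to work simultaneously. We use $x_4$ as the height. To a selected cube $T$ of side $r\ge2$, assign a depot of volume $\asymp r^2$ in its upper half. A marked cell is its own depot. Let $a^T$ be the array that stores $\tilde a(T)$ in the depot of $T$. Since $T$ contains $r^2$ marked cells, $|a^T|\lesssim1$.

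For $r\ge2$ put $g_T=a^T-\sum_{T'}a^{T'}$, where $T'$ runs over the selected children of $T$. Each $g_T$ has sum zero, and
$$\sum_{T\subset P}g_T=a^P-\tilde a\mathbf 1_P.$$
For $r\ge4$, the array $g_T$ is supported in the part of $T$ at heights between $r/4$ and $r$ above the base of $P$. These boxes are disjoint as $T$ ranges over generations of equal parity. The selected cubes of side two form a third disjoint family.

Add the arrays $g_T$ one family at a time. All intermediate arrays are bounded, and by (9) each $g_T$ has squared cost $\lesssim r^2$. Each generation contributes $\lesssim s^2$, so the squared cost in $P$ is $\lesssim j_*s^2\lesssim\Phi_4(\theta)s^4$. Set $r_*=s$.

*Step 2 for $d=3$.* We first construct a relay. Consider two depots of volume $\asymp M'$ in a cube of side $r$, where $1\lesssim M'\le r^2$. We claim that an amount of size $\lesssim M'$ can be moved from one to the other, within the cube, at squared cost
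$$\lesssim r\sqrt{M'}.\tag{10}$$
If the depots are within distance $\sqrt{M'}$ of each other, this follows from (9). Otherwise, place further such depots along the segment between them, at spacing $\asymp\sqrt{M'}$. The desired change is the sum of the $\lesssim r/\sqrt{M'}$ transfers between consecutive depots. Each transfer takes place in a box of diameter $\lesssim\sqrt{M'}$ and has squared cost $\lesssim M'$ by (9). These boxes split into boundedly many disjoint families. Arrays may have either sign, so the families can be treated in any order, with bounded intermediate arrays. This proves (10).

Now ascend the trees one generation at a time, starting with the marked cells as depots. Each selected cube of generation $j$ relays the contents of its children's depots into a depot of volume $\asymp M'=3^{j_*-j}$. Its side $r=s2^{-j}$ satisfies $M'\le r^2$, since $2^{j_*}\le s$. By (10), generation $j$ has squared cost
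$$\lesssim(R/s)^3\,s\sqrt M\,(\sqrt3/2)^j\asymp\theta^{4/5}R^3(\sqrt3/2)^j.$$

Continue in the same way through all dyadic cubes of side $r\in(s,r_*]$, where $r_*$ is the largest power of two not exceeding $\min\{R,1/\theta\}$. Here $M'=\theta r^3\le r^2$, and scale $r$ has squared cost
$$\lesssim R^3(\theta/r)^{1/2}\asymp\theta^{4/5}R^3(s/r)^{1/2}.$$
The square roots of both bounds form convergent geometric series. The whole ascent therefore has squared cost $\lesssim\theta^{4/5}R^3$.

*Step 3 for $d=3,4$.* Each dyadic cube of side $r_*$ in $Q$ now has its contents stored in one depot of volume $\asymp\theta r_*^d$. If $r_*=R$, we are done. Otherwise $r_*^{2-d}\asymp\theta$. Let $S$ be the union of these depots and a final depot of volume $\asymp\theta R^d$. Then
$$N_r(S)\lesssim\theta(R/r)^d+\big(R/\max\{r,r_*\}\big)^d.$$
Lemma 4 completes the move at squared cost $\lesssim(\theta+r_*^{2-d})R^d\lesssim\theta R^d$. ∎

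### B.3 Dimension two

Increasing $\theta$ by at most a factor of two, we may assume that it is a power of two. Let $n=\lceil\theta^{-1/2}\rceil$. For large $R$, we can choose powers of two $1=R_0<R_1<\dots<R_n=R$ with
$$R_{i-1}\le\theta R_i,\qquad\log(R_i/R_{i-1})\le2\theta^{1/2}\log R.$$
We will treat these $n$ ranges of scales simultaneously.

Number the cells of $Q$ by $z=(z_1,z_2)$ from its lowest corner. Let $W_0=Q$, and for $i\ge1$ define the thickened grid
$$W_i=\{z:\ z_1\bmod R_i<\theta R_i\ \text{ or }\ z_2\bmod R_i<\theta R_i\}.$$
It is a union of dyadic squares of side $R_{i-1}$. A route that starts in $W_i$ stays in $W_i$. Indeed, rounds $r<R_i$ only decrease the residues modulo $R_i$, and in later rounds the coordinate held fixed is a multiple of $R_i$.

Call a dyadic square $P$ of side $R_i$ *free of level $i$* if it avoids every $W_j$ with $j>i$. For such a square, let $a^P$ spread $a(P)$ evenly over $P\cap W_i$. Since $|P\cap W_i|\ge\theta|P|$, we have $|a^P|\le1$. For $i\ge1$, the set $P\setminus W_i$ is tiled by free squares $P'$ of level $i-1$. Put
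$$g_P=a^P-a\mathbf 1_{P\cap W_i}-\sum_{P'}a^{P'}.$$
This array is bounded, has sum zero, and is supported in $S_P=P\cap(W_{i-1}\cup W_i)$.

The sets $P\cap W_i$, over all free squares of all levels $i\ge0$, partition $Q$: a cell belongs to the one given by the largest $i$ for which it lies in $W_i$. The sum over all free squares of positive level therefore telescopes to
$$\sum_Pg_P=a^Q-a\mathbf 1_Q.$$

Routes from $S_P$ to the corner of $P$ stay in $S_P$, and
$$N_r(S_P)\lesssim(R_i/r)^2\big(\theta+\min\{1,r/R_{i-1}\}\big).$$
By Lemma 4, for large $R$ the array $g_P$ can be added within $S_P$ at cost
$$\lesssim R_i\big(\theta^{1/2}\log R+1+\log(R_i/R_{i-1})\big)\lesssim R_i\,\theta^{1/2}\log R.$$
A free square of level at most $i-2$ avoids $W_{i-1}\cup W_i$. Hence the sets $S_P$ are disjoint as $P$ ranges over levels of equal parity. We treat all even levels simultaneously, and then all odd levels. The total squared cost is
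$$\lesssim n\,\theta R^2\log^2R\lesssim\theta^{1/2}R^2\log^2R.$$

Finally, Lemma 4 moves $a^Q$ from $W_n$ into a depot of area $\asymp\theta R^2$. Here $N_r\lesssim(R/r)^2(\theta+r/R)$, so the cost is $\lesssim R(\theta^{1/2}\log R+1)$. ∎

## C Proofs for Sections 2 and 3

*Proof of Theorem 1.* **Lower bound.** Let $d\ge2$, and fix a dyadic $\delta\in(0,1]$. Apply Proposition 1 to those cubes $Q_j$ of side $\delta L$ for which $\theta_j=\inf_{Q_j}f$ is positive. These numbers do not depend on $L$. Use (3), let $L\to\infty$, and then let $\delta\to0$. This gives
$$\liminf_{\sigma\to0}\frac{d_\sigma^2(\mu,\nu)}{\gamma_d(\sigma)}\gtrsim\int_{\mathbb T^d}\Phi_d\big((\mu-\nu)_+\big)\,\mathrm dx.$$
Exchanging $\mu$ and $\nu$ accounts for the negative part.

For $d=1$, we have $D\le1+\sum_rr\mathbf 1_{E_r}$ and $|E_r|\le rN_r(E_r)$. By Lemma 1(b),
$$L^2W_1(\mu,\nu)\le\Lambda\int_{\mathbb T_L}D\,\mathrm dx\lesssim L+\mathcal A,$$
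and the claim follows from (3).

**Passing to arrays.** Divide the line segment from $\nu$ to $\mu$ into $\Lambda/\varepsilon$ equal steps. Each step goes from some $b$ to $b+\varepsilon f/\Lambda$. For large $L$, the rescaled $b$ is regular with constants that depend only on $d$, $m$ and $\Lambda$. By (2), it suffices to bound the cost of one step.

Let $(\chi_c)$ be a smooth partition of unity formed by translates of one nonnegative function, with $\chi_c$ compactly supported in the open tripled cell $3c$. Put $a_c=\Lambda^{-1}\int f\chi_c$. This array has sum zero, and $|a_c|\le1$. Applying (F) to each $f\chi_c-\Lambda a_c\beta_c$ and then using (7), we get
$$\mathsf d^2(b+\varepsilon f/\Lambda,\rho_a)\lesssim\sum_c\|f\|^2_{C^m(3c)}=L^d\Big(\int_{\mathbb T^d}|\mu-\nu|^2\,\mathrm dx+o(1)\Big).\tag{11}$$
This term is negligible for $d\le2$. For $d\ge3$ it is within the claimed bound, because $|f|^2\lesssim\Phi_d(|f|)$. It remains to estimate $\mathsf d(a,0)$.

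**Upper bound for $d\ge2$.** Tile $\mathbb T_L$ by dyadic cubes $Q_j$ of side $R=\delta L$, and put
$$\theta_j=\min\Big\{1,\ \delta+\Lambda^{-1}\sup_{Q_j}|f|\Big\}.$$
For large $L$, Proposition 2 applies in every $Q_j$, and we apply it in all of them simultaneously. The union $S$ of the resulting depots satisfies
$$N_r(S)\lesssim(R/r)^d\sum_j\theta_j+\delta^{-d}.$$
Lemma 4, applied in $[0,L)^d$, then takes us to the zero array. Since $\theta_j\le\Phi_d(\theta_j)$, the two moves together give
$$\mathsf d^2(a,0)\lesssim L^2\gamma_d(\sigma)\,\delta^d\sum_j\Phi_d(\theta_j)+\delta^{-d}L^2.$$
Divide by $L^2\gamma_d(\sigma)$, let $\sigma\to0$, and then let $\delta\to0$.

**Upper bound for $d=1$.** By Kantorovich duality on the circle, $\mu-\nu$ has a primitive $G$ with $\int_{\mathbb T}|G|=W_1(\mu,\nu)$. This primitive is $\Lambda$-Lipschitz and vanishes somewhere.

Fix $\delta\in(0,1)$. A Whitney covering for the Lipschitz function $\delta+|G|$ gives finitely many intervals $I_i$ of bounded overlap, with $|I_i|\asymp\delta+|G|$ on $I_i$. It comes with a subordinate smooth partition of unity $(\zeta_i)$ satisfying $|\zeta_i'|\lesssim1/|I_i|$. The functions $(\zeta_iG)'$ are uniformly bounded, have integral zero, and sum to $\mu-\nu$.

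Accordingly, for large $L$, the array $a$ is a sum of bounded arrays of sum zero supported in the intervals $LI_i$. By Lemma 4, each can be removed within its interval at cost $\lesssim L|I_i|$. The intervals split into boundedly many disjoint families. Hence
$$\mathsf d^2(a,0)\lesssim L^2\sum_i|I_i|^2\lesssim L^2\big(\delta+W_1(\mu,\nu)\big).$$
Let $\sigma\to0$ and then $\delta\to0$. ∎

In the remaining proofs, constants may also depend on $\pi_0$ and $h$. We have $\partial_t\pi_t=-\pi_t(h-\int h\,\mathrm d\pi_t)$ and $\sup_t\int h\,\mathrm d\pi_t<\max h$. Near a maximum of $h$, there is therefore a fixed dyadic cube $Q_*\subset\mathbb T^d$ such that
$$\pi_t-\pi_{t+\tau}\gtrsim\tau\quad\text{on }Q_*,\qquad0\le t<t+\tau\le1.\tag{12}$$

*Proof of Theorem 2.* The smooth field $-\pi_t^{-1}\nabla\Delta^{-1}\partial_t\pi_t$ solves the continuity equation and has squared norm $\lesssim\sigma^{-d}$. Conversely, every solution $v_t$ satisfies
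$$1\lesssim\operatorname{Var}_{\pi_t}(h)=-\int\nabla h\cdot v_t\,\mathrm d\pi_t\lesssim\|v_t\|_{L^2}\lesssim\sigma^{d/2}\|v_t\|_\sigma.$$
This proves the estimate on the length.

The lower bound on the distance follows from (3), (12) and Proposition 1, applied to the single cube $LQ_*$.

For the upper bound, note that $f=\pi_t-\pi_{t+\tau}$ satisfies $\|f\|_{C^m}\lesssim\tau$. The sum in (11) is thus $\lesssim\tau^2L^d$, and $|a|\le\theta$ for some $\theta\in(0,1]$ with $\theta\asymp\tau$. Suppose that $\Phi_d(\theta)\le\theta^2L^2$. Then Proposition 2 applies with $Q=\mathbb T_L$, and $a'=0$ because $a$ has sum zero. By (2), this gives $d_\sigma^2\lesssim\sigma^{2-d}\Phi_d(\tau)$. In the opposite case, the bound $d_\sigma\le\mathrm{Len}_\sigma$ suffices. ∎

*Proof of Theorem 3.* A minimising sequence in (1) has a weakly convergent subsequence in the space of square-integrable RKHS-valued paths. For an RKHS embedded in $C^1$, such weak convergence implies uniform convergence of the flows (Younes, 2019). The limit is therefore admissible, and it is a minimiser by lower semicontinuity.

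(1) The rescaled set is contained in $E_{\sqrt L}$. By Lemma 1(a) for $d\ge3$, and Lemma 1(c) for $d=2$, its relative volume is
$$\lesssim\frac{\mathcal A}{L^2\gamma_d(\sigma)}\lesssim\frac{d_\sigma^2(\pi_0,\pi_t)}{\gamma_d(\sigma)}.$$
Now apply Theorem 1, together with $\mathcal E_d(\pi_0,\pi_t)\lesssim\Phi_d(t)$.

(2) Choose $t_0$ so that $C\Phi_d(t_0)<|Q_*|$. A limit in measure $F$ would push $\pi_0$ to $\pi_t$. By (1), it would equal the identity outside a set of measure less than $|Q_*|$. At almost every fixed point of $F$ we must have $\pi_t\ge\pi_0$. This contradicts (12).

(3) Translations in $x_2,\dots,x_d$ act continuously on the set of optimal maps by conjugation. Their group is connected, so each orbit is either infinite or a single point. Suppose that the orbit of some optimal $F_\sigma$ is a single point along a sequence $\sigma\to0$. Then $F_\sigma$ commutes with these translations. Its first component is thus an orientation-preserving circle diffeomorphism in $x_1$, which pushes the first marginal of $\pi_0$ to that of $\pi_t$. By Helly's theorem, a subsequence of these monotone maps converges in measure. They also satisfy the bound in (1). The argument of (2), applied on the circle to the projection of $Q_*$, gives a contradiction. ∎
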